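# Return Times in Place of Fleet Size in the Tube for Encrypted Multi-Agent Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coordinator that steers $M$ agents on CKKS ciphertexts disturbs them through arithmetic error, refresh error and flooding noise. Damera, Charitidou, Zoulkarni and Baras bounded the resulting deviation by a tube. Their radius multiplies the per-agent errors $\alpha,\beta$ by $\sqrt M$, and their hypothesis admits $O(\sigma^{-2})$ agents at flooding level $\sigma$.

We replace $M$ by an effective size. Suppose the loop contracts in one cycle, at rate $\gamma$, in a norm built from a random walk on the undirected coordination graph. The effective size is then the walk's mean return time, cut off at the loop's memory, and is at most $\min\{M,1/(1-\gamma)\}$ on every graph. For fixed per-agent constants the radius over $K$ cycles is $O(\alpha+\beta+\sigma\sqrt{\log(MK/\eta)})$ whenever this quantity is small, except with probability $\eta$ plus the cryptosystem's own failure probability.

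Over the certified class, the gain on the bounded errors is optimal within a factor $e/\gamma$ on every graph, and the logarithm is necessary. A Riccati coordination law has the certificate when its coupling is below an explicit limit and its nonlinear and model errors fit the contraction margin. The earlier one-cycle certificate alone gives a weaker effective size, which already lowers the published radius for 128 satellites from 9.99 m to 7.8 m.

## 1 Introduction

An untrusted server can coordinate a fleet without reading its states. The agents upload measurements encrypted under CKKS [1], the server updates an encrypted estimate, and each agent decrypts a command. Three errors result. The arithmetic is approximate, the estimate must be refreshed by bootstrapping, and each decryption receives Gaussian flooding to protect the key [2]. To choose the scheme's precision, the designer must know how far these errors can move any one agent.

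Damera et al. [3, Theorem 5.5] answer this for nonlinear networks. If the exact loop contracts at rate $\gamma$ per cycle and refreshes are $T$ cycles apart, their position radius is

$$
r_{\rm g}+\kappa_P\Bigl(\frac{\sqrt M\,\alpha+n_P}{1-\gamma}+\frac{\sqrt M\,\beta}{1-\gamma^T}\Bigr). \tag{1}
$$

Here $r_{\rm g}$ bounds the linear response to flooding, $\kappa_P$ converts the certificate's norm to metres, and $n_P$ collects second-order terms. Those terms are evaluated at the solution of a quadratic equation for the whole fleet's deviation. The solution is at least of order $\sigma\sqrt M$, and it must fit inside the certified region. As the fleet grows, the radius therefore increases and the theorem eventually stops applying, even if no agent's errors change.

On a connected graph, the $M$ in (1) is also the mean time a symmetric random walk needs to return to its starting agent. We show that, under a suitable certificate, an error made $t$ cycles ago pays for this return time only up to $t+1$. Contraction erases old errors, so the total is bounded independently of the fleet. We make three contributions.

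1. **A certificate for arbitrary undirected graphs (Section 4).** We define a walk norm on Jacobians and find the exact worst-agent gain of products bounded in it. For the linear tracking part of the Riccati law in [3], it certifies the same rate as the earlier test over all graphs of a given weighted degree.
2. **A tube with an effective size (Section 5).** Under one-cycle contraction and per-agent error bounds, $\sqrt M$ becomes $\sqrt{M_{\rm eff}}$. The second-order terms are measured per agent, and an explicit formula replaces the quadratic equation.
3. **Matching lower bounds (Section 5.3).** Over loops with the walk certificate, the effective size is the right quantity on each graph. The flooding term has the optimal order, and the earlier certificate cannot by itself give a size-independent gain on all graphs.

Section 6 carries the bound into the design rule, and Section 7 gives numbers.

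## 2 Related Work

*Encrypted control.* The closest work is [3], from which we take the model, the error constants and the split of the deviation into a Gaussian response and a remainder. Schlor and Allgöwer [4] bound the $\ell_2$ gain of a linear loop with bootstrapping. Damera and Baras [5] relate flooding to the mean-square error of a linear fleet whose coordinator retains no state. Jung et al. [6] accelerate encrypted nonlinear controllers and assume a peak robustness bound for the loop. None of these proves a worst-agent gain uniform in fleet size for a nonlinear loop.

*Stochastic tubes and scalable networks.* The tubes of Liu et al. [7, 8] bound a norm of the full state of a contracting system, so they grow with the square root of its dimension. Size-independent peak bounds are the subject of scalable input-to-state stability [9, 10], where an agent's own decay must dominate the gain from its neighbours. Our certificate is a dissipation inequality in the sense of Willems [11], and it can hold where block diagonal dominance fails in every agent norm. The robustness of Riccati gains to graph coupling is known from synchronization theory [12]. We use it to obtain a peak bound.

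*Locality.* Turning a Euclidean bound into a local one through sparsity or spatial weights is classical [13, 14]. Chen et al. [15] and Lacker and Zhou [16] bound the coordinatewise bias of Langevin algorithms under sparse or weak interactions. Case (F) below is the standard sparsity argument. The new step is case (W), which needs no condition on neighbourhood growth. Its weights are truncated excursion measures, familiar from the proof of Kac's formula [17]. We also expand about the Gaussian response, a device used for stochastic partial differential equations [18].

## 3 Setting

### 3.1 Agents and graph

The $M$ agents lie on an undirected graph with weights $w_{ij}\ge0$, Laplacian $\mathcal L$ and hop distance $\operatorname{dist}$. Every weighted degree $\sum_jw_{ij}$ is at most $D>0$. The number of neighbours is unrestricted.

Agent $i$ has formation error $e_i$ and estimation error $\tilde x_i$, and $z_i=(e_i,\tilde x_i)\in\mathbb R^p$. With $\hat e_i=e_i-\tilde x_i$, the loop of [3] is

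$$
u_i=-K_r\hat e_i+\sum_jw_{ij}\,\varphi(\hat e_j-\hat e_i),\qquad z_i(k+1)=f_{k,i}\bigl(z_i(k),u_i(k)+\nu_i\bigr), \tag{2}
$$

where $\varphi$ is an odd polynomial and $\nu_i\in\mathbb R^m$ perturbs the command. We fix the references, measurement noise and process disturbances and absorb them in $f_{k,i}$. All probabilities are conditional on them.

Write (2) as $z(k+1)=G_k(z(k),\nu)$ and put $G_k(z)=G_k(z,0)$. The Jacobians in $z$ and $\nu$ at $\nu=0$ are $J_k(z)$ and $B_k(z)$.

Each agent carries the norm $|x|^2=x^\top P_ax$ with $P_a\succ0$. The matrix $C$ extracts its position error, and $\|Cx\|\le\kappa_P|x|$. For a fleet vector $v$ and a row vector $\pi\ge0$, define

$$
\|v\|_\infty=\max_i|v_i|,\qquad \|v\|_\pi^2=\sum_i\pi_i|v_i|^2 .
$$

The fleet norm $\|\cdot\|_P$ of [3] is the case $\pi\equiv1$.

### 3.2 The encrypted loop

The exact loop is $z(k+1)=G_k(z(k))$ for $0\le k<K$. The encrypted loop starts at the same state and obeys

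$$
z_{\rm enc}(k+1)=G_k\bigl(z_{\rm enc}(k),\zeta(k)\bigr)+a(k).
$$

Here $\zeta(k)$ is the flooding and $a(k)$ is the effect of the arithmetic and of any refresh.

*The problem.* With $d=z_{\rm enc}-z$, bound $\max_{i,k}\|Cd_i(k)\|$ by the errors committed per agent, with as little dependence on $M$ as possible.

## 4 The Walk Certificate

All proofs are in Appendix A.

### 4.1 Norm and return time

Fix $\chi\in(0,1]$ and let $W=I-(\chi/D)\mathcal L$, a symmetric stochastic matrix. The *walk norm* $\|J\|_W$ of a block matrix is the least $\gamma\in[0,\infty]$ such that

$$
\|Jv\|_\pi\le\gamma\,\|v\|_{\pi\vee\pi W}\quad\text{for all }v\text{ and all }\pi\ge0, \tag{3}
$$

where $\vee$ is the entrywise maximum. It is homogeneous and subadditive in $J$. Taking $\pi\equiv1$ shows $\|J\|_P\le\|J\|_W$.

Let $X_0=i,X_1,\dots$ be the Markov chain with transition matrix $W$. Its return time is $\tau_i=\min\{s\ge1:X_s=i\}$, so staying in place counts as a return. Put

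$$
V_i(t)=\mathbb E\min\{\tau_i,t+1\}=\sum_{s=0}^t\Pr[\tau_i>s].
$$

**Lemma 4.1 (Exact gain of a product).** *If $\|J_s\|_W\le\gamma$ for $s=1,\dots,t$, then*

$$
|(J_1\cdots J_tv)_i|\le\gamma^t\sqrt{V_i(t)}\,\|v\|_\infty .
$$

*For every $W$, $i$ and $t$, equality holds with $v\equiv1$ for some matrices with scalar blocks that couple only neighbours.*

On a connected graph $V_i(t)$ increases to $\mathbb E\tau_i=M$ by Kac's formula, which recovers the factor in (1). What the loop feels is the discounted average of $V_i(t)$.

**Lemma 4.2 (Effective size).** *For $0<\gamma<1$ and $\xi=\gamma\chi/((1-\gamma)D)$,*

$$
M_i:=(1-\gamma)\sum_{t\ge0}\gamma^tV_i(t)=\frac1{[(I+\xi\mathcal L)^{-1}]_{ii}}\le\min\{M,\,1+\xi D\}\le\frac1{1-\gamma}.
$$

*On a ring with edge weight $w$, also $M_i\le\sqrt{1+4\xi w}$.*

### 4.2 Tests of one agent's size

The linear part of (2) has the form $J^0=I\otimes F-(\mathcal L/D)\otimes H$. We write $Y[x]=x^\top Yx$, and norms of blocks are those induced by $|\cdot|$.

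**Lemma 4.3 (Tests).** *The following hold on every graph with weighted degrees at most $D$.*

*(a) If $0\preceq Y\preceq\chi P_a$ and*

$$
|Fx+H(y-x)|^2\le\gamma^2\bigl(|x|^2+Y[y]-Y[x]\bigr)\quad\text{for all }x,y, \tag{4}
$$

*then $\|J^0\|_W\le\gamma$.*

*(b) Let $\gamma_0=\max\{\|F\|,\|F-2H\|\}$. Let $\Omega$ be the skew part of $F^\top P_aH$ and $\omega=\max_{|x|=|y|=1}x^\top\Omega y$. With $\chi=1$, $\|J^0\|_W\le\sqrt{\gamma_0^2+2\omega}$.*

*(c) If $\|E_{ii}\|\le\varepsilon_1$ and $\|E_{ij}\|\le\varepsilon_2w_{ij}/D$ for $j\ne i$, then $\|E\|_W\le\varepsilon_1+\varepsilon_2/\sqrt\chi$.*

For fixed $\gamma$, condition (4) is a linear matrix inequality of size $2p$.

The number $\gamma_0$ is the best fleet-norm rate valid for all these graphs. Indeed, their Laplacian spectra lie in $[0,2D]$, and a single edge of weight $D$ attains both ends. The walk norm thus charges extra only for the skew part, and a Riccati gain has none.

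Let $(A_0,B_0)$ be the sampled linear part of an agent, with $B_0\neq0$. Let $P_r\succ0$ solve the discrete Riccati equation with weights $Q_r,R_r\succ0$, and set

$$
K_r=(R_r+B_0^\top P_rB_0)^{-1}B_0^\top P_rA_0,\qquad \mu=\lambda_{\max}(R_r^{-1}B_0^\top P_rB_0).
$$

Let the linear part of $\varphi$ be $\kappa K_r$ with $\kappa>0$. Let the estimator's error matrix $A_e$ have norm $\gamma_e<1$ in a metric $P_e$, and take $P_a=\operatorname{diag}(P_r,\theta P_e)$ with $\theta>0$. These are the choices of [3], where $\kappa=1/2$. The nominal loop $J^{\rm lin}$ is

$$
e^+=(I\otimes A_0)e-\bigl((I+\kappa\mathcal L)\otimes B_0K_r\bigr)(e-\tilde x),\qquad \tilde x^+=(I\otimes A_e)\tilde x .
$$

**Proposition 4.4 (The Riccati law).** *Take $\chi=\min\{1,\kappa D\mu\}$ and define*

$$
\gamma_r=\max_{s\in\{0,2D\}}\|A_0-(1+\kappa s)B_0K_r\|_{P_r},\qquad
\varepsilon_0=\frac{\|B_0K_r\|_{P_e\to P_r}}{\sqrt\theta}\Bigl(1+\kappa D+\frac{\kappa D}{\sqrt\chi}\Bigr).
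$$

*If $E=J_k(z)-J^{\rm lin}$ satisfies the bounds of Lemma 4.3(c), then*

$$
\|J_k(z)\|_W\le\left\|\begin{pmatrix}\gamma_r&\varepsilon_0\\0&\gamma_e\end{pmatrix}\right\|_2+\varepsilon_1+\frac{\varepsilon_2}{\sqrt\chi}. \tag{5}
$$

*If $\kappa D\mu\le1$, then $\gamma_r=\|A_0-B_0K_r\|_{P_r}<1$.*

By the chain rule in (2), $\varepsilon_1$ and $\varepsilon_2$ depend only on $D$ and on per-agent derivative bounds. They measure the nonlinear terms and the predictor's mismatch. They vanish for linear agents with linear coupling and an exact predictor, and then (5) tends to $\max\{\gamma_r,\gamma_e\}$ as $\theta$ grows.

## 5 Closed-Loop Guarantee

### 5.1 Assumptions

The results of this section use only the following properties of $G_k$.

**Assumption 5.1 (Region and locality).** The region $\mathcal Z=\prod_i\mathcal Z_i$ is compact and convex, and it contains $z(k)+v$ whenever $\|v\|_\infty\le\rho$ and $0\le k\le K$. Each $G_k$ is twice continuously differentiable. Its block $i$ depends only on $\nu_i$ and on the $z_j$ with $\operatorname{dist}(i,j)\le1$. For $z,z+v\in\mathcal Z$ and $\nu$ with entries at most $\bar\nu$ in magnitude,

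$$
\begin{aligned}
\|G_k(z+v)-G_k(z)-J_k(z)v\|_\infty&\le L_2\|v\|_\infty^2,\\
\|G_k(z+v,\nu)-G_k(z+v)-B_k(z)\nu\|_\infty&\le L_B\bar\nu\|v\|_\infty+L_\nu\bar\nu^2 .
\end{aligned} \tag{6}
$$

Because the region is a product, $\rho$ can be taken equal to the fleet-norm margin of [3]. For (2), Taylor's theorem gives (6) with constants that depend on $D$ and the first two derivatives of $f_{k,i}$ and $\varphi$, and not otherwise on $M$.

**Assumption 5.2 (Errors per agent).** The flooding $\zeta(k)\sim\mathcal N(0,\sigma^2I)$ is independent of the past. Refreshes are at least $T$ cycles apart. On an event $E_0$ of probability at least $1-\eta_0$, every flooding entry is at most $\bar\nu$ in magnitude, and

$$
\|a(k)\|_\infty\le\alpha+\beta\,\mathbf 1[\text{cycle }k\text{ carries a refresh}]
$$

for each $k$ with $z_{\rm enc}(0),\dots,z_{\rm enc}(k)\in\mathcal Z$.

The error analysis in [3, Appendix B and Lemma C.3] has this form under that paper's models of the scheme's randomness. It bounds each agent and then sets $\bar\alpha=\sqrt M\alpha$ and $\beta'=\sqrt M\beta$. Our $\eta_0$ is the sum of the first six terms of its failure probability.

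**Assumption 5.3 (Contraction).** For some $\gamma\in(0,1)$, one of the following holds for all $k$ and all $z\in\mathcal Z$.

- **(W)** $\|J_k(z)\|_W\le\gamma$. In this case $M_{\rm eff}=\max_iM_i$.
- **(F)** $\|J_k(z)\|_P\le\gamma$. In this case $M_{\rm eff}=\max_i\sum_j\gamma^{\operatorname{dist}(i,j)}$.

In both cases $M_{\rm eff}\le M$. Case (F) is the one-cycle certificate of [3], the kind computed in its examples. That paper also allows contraction over several cycles, which we do not treat.

### 5.2 Deviation bound

Define the Gaussian response and the remainder by

$$
g(0)=0,\qquad g(k+1)=J_k(z(k))g(k)+B_k(z(k))\zeta(k),\qquad r=d-g .
$$

Choose $\hat g$ and $r_{\rm g}$ so that

$$
\Pr\bigl[\max_{k\le K}\|g(k)\|_\infty>\hat g\bigr]\le\eta_{\rm g},\qquad
\Pr\bigl[\max_{i,\,k\le K}\|Cg_i(k)\|>r_{\rm g}\bigr]\le\eta_{\rm pos}.
$$

Both follow from the diagonal blocks of the covariance of $g(k)$, and the $r_{\rm g}$ of (1) is admissible.

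**Lemma 5.4 (The remainder).** *Under Assumption 5.1, suppose that $z_{\rm enc}(k)$ and $z(k)+g(k)$ lie in $\mathcal Z$ and that the entries of $\zeta(k)$ are at most $\bar\nu$ in magnitude. Then*

$$
r(k+1)=\bar J_kr(k)+a(k)+n(k),
$$

*where $\bar J_k$ is an average of $J_k$ over a segment in $\mathcal Z$ and*

$$
\|n(k)\|_\infty\le L_2\|g(k)\|_\infty^2+L_B\bar\nu\|d(k)\|_\infty+L_\nu\bar\nu^2 .
$$

The squared term involves $g$ and not the unknown deviation, so no quadratic equation arises.

**Theorem 5.5 (The tube with an effective size).** *Let Assumptions 5.1 to 5.3 hold and write $\Gamma_s=\sqrt{M_{\rm eff}}/(1-\gamma^s)$. Suppose $\Gamma_1L_B\bar\nu<1$, and set*

$$
r^\star=\frac{\Gamma_1\bigl(\alpha+L_2\hat g^2+L_B\bar\nu\hat g+L_\nu\bar\nu^2\bigr)+\Gamma_T\,\beta}{1-\Gamma_1L_B\bar\nu}. \tag{7}
$$

*If $\hat g+r^\star\le\rho$, then with probability at least $1-\eta_0-\eta_{\rm g}-\eta_{\rm pos}$ the encrypted loop remains in $\mathcal Z$ and, for all $i$ and $0\le k\le K$,*

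$$
|d_i(k)|\le\hat g+r^\star,\qquad \|Cd_i(k)\|\le r_{\rm g}+\kappa_Pr^\star .
$$

**Corollary 5.6 (Uniformity over graphs).** *Let Assumptions 5.1, 5.2 and 5.3(W) hold, and let the blocks of $B_k(z(k))$ have norm at most $b$. Let $0<\eta\le1/2$ and $\bar\nu\le\sigma\sqrt{2\ln(2mMK/\eta)}$. There are $c_0,C_0>0$, depending only on $\gamma,\rho,\kappa_P,b,m,p,L_2,L_B,L_\nu$, with the following property. If*

$$
\delta:=\alpha+\beta+\sigma\sqrt{\ln(MK/\eta)}\le c_0,
$$

*then $\max_{i,k}\|Cd_i(k)\|\le C_0\delta$ with probability at least $1-\eta_0-\eta$.*

*The computation delay.* The delayed loop of [3, Proposition 5.7] appends the previous command to each $z_i$. It keeps the locality, the product region and the block-diagonal norm. For each delay sequence certified there, Theorem 5.5 therefore applies in case (F). Case (W) can be tested with Lemma 4.3.

### 5.3 Optimality

Let $\bar\Phi$ be the standard Gaussian tail.

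**Theorem 5.7 (Lower bounds).**

*(a) Fix any graph and any $\chi,\gamma,T,\alpha,\beta$. For a long enough mission, there is a linear time-varying loop with scalar agents, $\kappa_P=1$ and no flooding that satisfies Assumptions 5.1, 5.2 and 5.3(W), and in which some agent deviates by at least*

$$
\frac\gamma e\,(\Gamma_1\alpha+\Gamma_T\beta)=\frac\gamma e\,r^\star .
$$

*(b) Take any loop with $G_k(z,\nu)=G_k(z)+(I\otimes B)\nu$, $\sigma\|CB\|>0$ and $a\equiv0$. Every position radius valid with probability at least $1-\eta$, where $0<\eta\le1/2$, is at least*

$$
\sigma\|CB\|\,\bar\Phi^{-1}\bigl(\eta/(MK)\bigr).
$$

*This is asymptotic to $\sigma\|CB\|\sqrt{2\ln(MK/\eta)}$ as $MK/\eta\to\infty$.*

*(c) Let $s_1,s_2>0$ satisfy $s_1^2+s_2^2<1<s_1+s_2$. There are fixed $F,H$ with $\gamma_0^2=s_1^2+s_2^2$ and $\omega=s_1s_2$ such that, on hypercubes of weighted degree one, $J^0$ satisfies (F) at rate $\gamma_0$ but has unbounded worst-agent gain as the fleet and mission grow.*

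Part (a) concerns the whole certified class, and a particular controller may do better. In part (c), $\gamma_0^2+2\omega=(s_1+s_2)^2$. The threshold $\gamma_0^2+2\omega<1$ from Lemma 4.3(b) therefore cannot be raised.

**Remark 5.8 (What still depends on the fleet).** The theorem removes the amplification by $\sqrt M$ in the closed loop. The constants $\alpha,\beta,\sigma$ and $\eta_0$ are its inputs. In the pipeline of [3] they grow with the number of packed entries, and they must still be computed for each configuration.

## 6 The Design Rule

The rule of [3] accepts a configuration only if the exact loop's error plus the tube fits the tolerance. By the triangle inequality, Theorem 5.5 can serve as that test. The radius (7) does not increase with $T$, so the test again gives a least refresh interval.

The effective size can also be used without computing the local constants in (6).

**Proposition 6.1 (Reuse of an existing certificate).** *Suppose Assumptions 5.1 to 5.3 hold, together with the hypotheses of [3, Theorem 5.5] for one-cycle contraction at the same $\gamma$, with $\bar\alpha=\sqrt M\alpha$ and $\beta'=\sqrt M\beta$. Then (1) remains valid, with the same probability and the same $n_P$, when $\sqrt M$ is replaced by $\sqrt{M_{\rm eff}}$.*

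A rule that uses this test as well as Theorem 5.5 loses none of the one-cycle configurations previously accepted.

*The largest fleet.* The bound on $\|g\|_P$ used in [3] is at least $(\mathbb E\|g(1)\|_P^2)^{1/2}\ge\sigma b_-\sqrt M$, where $b_-$ is the least norm of an agent's command Jacobian at the first cycle. Its region condition therefore forces

$$
M\le\rho^2/(\sigma b_-)^2 .
$$

Under the hypotheses of Corollary 5.6, with $\alpha+\beta\le c_0/2$, our region condition holds for all

$$
M\le(\eta/K)\exp\bigl(c_0^2/(4\sigma^2)\bigr).
$$

At a fixed radius, Theorem 5.7(b) shows that the exponent has the optimal order in $\sigma$.

## 7 Evaluation

The numbers below come from closed forms and published constants. We ran no encrypted experiment, and we have not computed the walk certificate for the satellites of [3].

*The satellite ring.* For 128 agents, [3, Table 1] reports $\gamma=0.960$ and a radius of 9.99 m. The parts are 1.20 m for flooding, 2.97 m for arithmetic and 5.82 m for the refresh. On a ring, case (F) gives $M_{\rm eff}\le(1+\gamma)/(1-\gamma)=49$. By Proposition 6.1 the refresh part is at most $5.82\sqrt{49/128}<3.61$ m. Even with the arithmetic part left unchanged, the radius is below 7.8 m.

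*A Riccati fleet on any graph.* Take double integrators with $A_0=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$, $B_0=(0,1)^\top$, $Q_r=\operatorname{diag}(0.00032,\,0.014)$ and $R_r=1$. Then, exactly,

$$
P_r=\begin{pmatrix}0.00432&0.02\\0.02&0.25\end{pmatrix},\qquad K_r=(0.016,\ 0.216),\qquad \mu=\tfrac14 .
$$

Use linear coupling with $\kappa=1/2$, an exact predictor and $D\le8$. Since $Q_r+K_r^\top K_r\succeq P_r/8$, we have $\gamma_r^2\le7/8$. For an estimator with $\gamma_e<0.96$ and large $\theta$, Proposition 4.4 gives (W) with $\gamma=0.96$ and $\xi=3$. The table compares the factors on the bounded errors at this rate and in this norm.

| Graph | $\sqrt M$ at $M=128$ | $\sqrt M$ at $M=4096$ | $\sqrt{M_{\rm eff}}$ at any $M$ |
|---|---|---|---|
| Ring, unit weights | 11.3 | 64 | $\le1.90$ |
| Any graph with $D\le4$ | 11.3 | 64 | $\le3.61$ |
| Any graph with $D\le8$ | 11.3 | 64 | $\le5$ |

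Block diagonal dominance fails already on the ring. The diagonal block has spectral radius above $0.9$, and each of the two neighbour blocks has spectral radius $0.108$. Their norms sum to more than one in every common agent norm.

*The probability.* Separately from our theorem, a known inequality lowers $\eta_0$. For a sum $S_h$ of $h$ independent uniform variables on $[-\frac12,\frac12]$ and $t>0$, He, Tkocz and Wyczesany [19, Theorem 1] give $\Pr[S_h>t]\le1.35\,\bar\Phi(t\sqrt{12/h})$. Refresh failures are governed by this sum [20], and [3, Appendix A] uses its Chernoff bound.

At the sixteen-agent values $h\le88\,507$ and $t=511$, the sharper tail is below $1.9\times10^{-9}$. The failure bound per two-iteration refresh becomes $2(512\cdot1.9\times10^{-9}+10^{-9})<2\times10^{-6}$, in place of $2.1\times10^{-5}$. A refresh in each of the mission's 524 cycles then meets the target $0.005$, which previously required $T\ge3$.

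## 8 Conclusion

For loops with a one-cycle walk certificate, bounded encryption errors are amplified according to a truncated return time. That quantity is bounded independently of the fleet, and on every graph it gives the worst-case gain within a factor $e/\gamma$. Flooding adds the square root of a logarithm, which cannot be avoided.

It remains to compute the walk certificate for the delayed satellite loop and to extend the explicit radius to contraction over several cycles.

## A Proofs

*A sufficient condition for (3).* Suppose that for each $v$ there is $\psi\in\mathbb R^M$ with $0\le\psi_j\le|v_j|^2$ and

$$
|(Jv)_i|^2\le\gamma^2\bigl(|v_i|^2-\psi_i+(W\psi)_i\bigr)\quad\text{for all }i. \tag{8}
$$

Multiplying by $\pi_i$ and summing gives

$$
\|Jv\|_\pi^2\le\gamma^2\sum_j\bigl[\pi_j(|v_j|^2-\psi_j)+(\pi W)_j\psi_j\bigr]\le\gamma^2\|v\|_{\pi\vee\pi W}^2 .
$$

Hence $\|J\|_W\le\gamma$.

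**Proof of Lemma 4.1.** Define the row vectors

$$
\pi^t_j=\sum_{s=0}^t\Pr[X_s=j,\ \tau_i>s].
$$

Then $\pi^0$ is the indicator of $i$, $\pi^t_i=1$, and $\sum_j\pi^t_j=V_i(t)$. By the Markov property,

$$
(\pi^tW)_j=\sum_{s=0}^t\Pr[X_{s+1}=j,\ \tau_i>s].
$$

For $j\ne i$ this equals $\pi^{t+1}_j\ge\pi^t_j$. For $j=i$ it equals $\Pr[\tau_i\le t+1]\le1$. Thus $\pi^t\vee\pi^tW=\pi^{t+1}$, and $t$ applications of (3) give

$$
|(J_1\cdots J_tv)_i|=\|J_1\cdots J_tv\|_{\pi^0}\le\gamma^t\|v\|_{\pi^t}\le\gamma^t\sqrt{V_i(t)}\,\|v\|_\infty .
$$

For equality, let $\widetilde W$ be $W$ with column $i$ replaced by the $i$th unit vector. The computation above gives $\pi^t\widetilde W=\pi^{t+1}$. The nonnegative vectors $y^s=\widetilde W^s\mathbf 1$ therefore satisfy $y^t_i=V_i(t)$. Set

$$
U^s_{lj}=\widetilde W_{lj}\sqrt{y^s_j/y^{s+1}_l},
$$

with a zero row when $y^{s+1}_l=0$. These matrices couple only neighbours, and $U^s\sqrt{y^s}=\sqrt{y^{s+1}}$ with entrywise roots.

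By Cauchy–Schwarz, $(U^sv)_l^2\le\sum_j\widetilde W_{lj}v_j^2$. This is (8) at rate one, with $\psi_i=0$ and $\psi_j=v_j^2$ for $j\ne i$. So $\|\gamma U^s\|_W\le\gamma$, and entry $i$ of $(\gamma U^{t-1})\cdots(\gamma U^0)\mathbf 1$ is $\gamma^t\sqrt{V_i(t)}$. ∎

**Proof of Lemma 4.2.** Exchanging sums gives

$$
M_i=\sum_{s\ge0}\gamma^s\Pr[\tau_i>s]=\frac{1-\mathbb E\gamma^{\tau_i}}{1-\gamma}.
$$

Summing over successive returns to $i$ gives $[(I-\gamma W)^{-1}]_{ii}=1/(1-\mathbb E\gamma^{\tau_i})$. Since $I-\gamma W=(1-\gamma)(I+\xi\mathcal L)$, the formula follows.

The matrix $X=I+\xi\mathcal L$ is positive definite and fixes $\mathbf 1$. Hence $X^{-1}\succeq\mathbf 1\mathbf 1^\top/M$ and $M_i\le M$. Cauchy–Schwarz gives $X_{ii}[X^{-1}]_{ii}\ge1$, so

$$
M_i\le1+\xi D=1+\frac{\gamma\chi}{1-\gamma}\le\frac1{1-\gamma}.
$$

On the infinite path the resolvent has nonnegative entries and diagonal

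$$
\frac1{2\pi}\int_0^{2\pi}\frac{dx}{1+2\xi w(1-\cos x)}=\frac1{\sqrt{1+4\xi w}} .
$$

The ring's resolvent is its periodization, so its diagonal is at least as large. ∎

**Proof of Lemma 4.3.** (a) Let $W_1=I-\mathcal L/D$, which is stochastic, and let $y_i=\sum_j(W_1)_{ij}v_j$. Then $(J^0v)_i=Fv_i+H(y_i-v_i)$. Convexity gives $Y[y_i]\le\sum_j(W_1)_{ij}Y[v_j]$. Since $W-I=\chi(W_1-I)$, inequality (4) yields (8) with $\psi_j=Y[v_j]/\chi$.

(b) Assume $\gamma_0>0$, since otherwise $J^0=0$. Write $F^\top P_aH=S+\Omega$ with $S$ symmetric, and let $\Lambda=H^\top P_aH-S$. Expanding the square gives

$$
|Fx+H(y-x)|^2=|Fx|^2+S[y]-S[x]+\Lambda[y-x]+2x^\top\Omega y. \tag{9}
$$

Let $Z=\gamma_0^2P_a-F^\top P_aF\succeq0$. At $y=-x$, identity (9) reads $|(F-2H)x|^2=|Fx|^2+4\Lambda[x]$, so $4\Lambda\preceq Z$. Therefore

$$
\Lambda[y-x]\le\tfrac12\bigl(Z[x]+Z[y]\bigr).
$$

Also $2x^\top\Omega y\le\omega(|x|^2+|y|^2)$. Substituting both bounds in (9) gives (4) with

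$$
\gamma^2=\gamma_0^2+2\omega,\qquad Y=(S+Z/2+\omega P_a)/\gamma^2 .
$$

Setting $x=0$ in (4) shows $Y\succeq0$, and setting $y=0$ shows $Y\preceq P_a$. Part (a) applies.

(c) The diagonal blocks contribute at most $\varepsilon_1\|v\|_\pi$ to $\|Ev\|_\pi$. For the other blocks, $\sum_jw_{ij}/D\le1$ gives

$$
\Bigl(\sum_{j\ne i}\frac{w_{ij}}D|v_j|\Bigr)^2\le\sum_{j\ne i}\frac{w_{ij}}D|v_j|^2\le\frac1\chi\sum_jW_{ij}|v_j|^2 .
$$

They contribute at most $\varepsilon_2\chi^{-1/2}\|v\|_{\pi W}$. Adding the two contributions proves the claim. ∎

**Proof of Proposition 4.4.** The block $e\mapsto e^+$ has $F=A_0-B_0K_r$ and $H=\kappa DB_0K_r$. The definition of $K_r$ gives $B_0^\top P_rF=R_rK_r$. Thus

$$
F^\top P_rH=\kappa D\,K_r^\top R_rK_r=S
$$

is symmetric, and $\Omega=0$. If $\kappa D\mu>1$, then $\chi=1$, and Lemma 4.3(b) bounds the walk norm of this block by $\gamma_r$.

Suppose $\kappa D\mu\le1$. Then

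$$
\Lambda=\kappa D\,K_r^\top(\kappa D\,B_0^\top P_rB_0-R_r)K_r\preceq0 .
$$

By (9) at $y=-x$, $\gamma_r=\|F\|_{P_r}$. This is below one because $P_r-F^\top P_rF=Q_r+K_r^\top R_rK_r\succ0$. Moreover,

$$
0\preceq S=\kappa D\,F^\top P_rB_0R_r^{-1}B_0^\top P_rF\preceq\kappa D\mu\,F^\top P_rF\preceq\chi\gamma_r^2P_r .
$$

So (9) gives (4) with $Y=S/\gamma_r^2$, and the block again has walk norm at most $\gamma_r$. If $\gamma_r=0$, the block is zero.

The proof of Lemma 4.3(c) also applies to blocks between different normed spaces. It bounds the block $\tilde x\mapsto e^+$ by $\varepsilon_0$. With $\pi'=\pi\vee\pi W$, and with $e$ measured in $P_r$ and $\tilde x$ in $\theta P_e$, we obtain

$$
\|e^+\|_\pi\le\gamma_r\|e\|_{\pi'}+\varepsilon_0\|\tilde x\|_{\pi'},\qquad \|\tilde x^+\|_\pi\le\gamma_e\|\tilde x\|_{\pi'} .
$$

Hence $\|J^{\rm lin}\|_W$ is at most the matrix norm in (5). Adding the bound on $\|E\|_W$ completes the proof. ∎

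**Lemma A.1 (Accumulated errors).** *Under Assumptions 5.1 and 5.3, let each $\bar J_j$ be an average of $J_j$ over points of $\mathcal Z$. Let $\mathcal T\subset\{0,\dots,k\}$ have gaps of at least $s\ge1$, and let $\|v^t\|_\infty\le1$ for $t\in\mathcal T$. Then, with the empty product equal to $I$,*

$$
\Bigl\|\sum_{t\in\mathcal T}\bar J_k\cdots\bar J_{k-t+1}v^t\Bigr\|_\infty\le\Gamma_s .
$$

**Proof.** Averaging preserves the norm bounds and the locality. Fix an agent $i$. We first show that block $i$ of term $t$ has norm at most $\gamma^t\sqrt{V(t)}$, where $V(t)=\sum_{l\le t}p_l$ for numbers $p_l\ge0$ with $\sum_l\gamma^lp_l\le M_{\rm eff}$.

In case (W), take $p_l=\Pr[\tau_i>l]$ and use Lemmas 4.1 and 4.2.

In case (F), let $p_l$ count the agents at distance $l$ from $i$, and let $\pi^l$ be the indicator of the ball of radius $l$. On that ball, $\bar J_jv$ depends only on the restriction of $v$ to the ball of radius $l+1$. Hence $\|\bar J_jv\|_{\pi^l}\le\gamma\|v\|_{\pi^{l+1}}$, and the claim follows by iteration.

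The gaps in $\mathcal T$ give $\sum_{t\in\mathcal T,\,t\ge l}\gamma^t\le\gamma^l/(1-\gamma^s)$ for every $l\ge0$. By Cauchy–Schwarz,

$$
\Bigl(\sum_{t\in\mathcal T}\gamma^t\sqrt{V(t)}\Bigr)^2\le\Bigl(\sum_{t\in\mathcal T}\gamma^t\Bigr)\sum_lp_l\sum_{t\in\mathcal T,\,t\ge l}\gamma^t\le\frac{M_{\rm eff}}{(1-\gamma^s)^2}.\qquad∎
$$

**Proof of Lemma 5.4.** Dropping the index $k$ on the right,

$$
\begin{aligned}
r(k+1)={}&\bigl[G(z+g+r)-G(z+g)\bigr]+\bigl[G(z+g)-G(z)-J(z)g\bigr]\\
&+\bigl[G(z+d,\zeta)-G(z+d)-B(z)\zeta\bigr]+a .
\end{aligned}
$$

The first bracket is $\bar Jr$ with $\bar J=\int_0^1J(z+g+sr)\,ds$. Its segment lies in $\mathcal Z$ by convexity. The other two brackets form $n(k)$, and (6) bounds them. ∎

**Proof of Theorem 5.5.** Work on the intersection of $E_0$ with the events on which $\hat g$ and $r_{\rm g}$ bound the Gaussian response. The union bound gives the stated probability.

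We show $\|r(k)\|_\infty\le r^\star$ by induction, starting from $r(0)=0$. Suppose it holds for all $j\le k$, where $k<K$. Then $\|g(j)\|_\infty$ and $\|d(j)\|_\infty$ are at most $\hat g+r^\star\le\rho$. So $z(j)+g(j)$ and $z_{\rm enc}(j)$ lie in $\mathcal Z$, and Assumption 5.2 and Lemma 5.4 apply at every $j\le k$. Unrolling gives

$$
r(k+1)=\sum_{t=0}^k\bar J_k\cdots\bar J_{k-t+1}\bigl(a(k-t)+n(k-t)\bigr).
$$

Split $a(j)$ into a part of norm at most $\alpha$ and a part of norm at most $\beta$ that vanishes outside refresh cycles. Apply Lemma A.1 with $s=T$ to the second part and with $s=1$ to everything else. This yields

$$
\|r(k+1)\|_\infty\le\Gamma_1\bigl(\alpha+L_2\hat g^2+L_B\bar\nu(\hat g+r^\star)+L_\nu\bar\nu^2\bigr)+\Gamma_T\beta=r^\star,
$$

where the equality is (7). The induction closes, and the conclusions follow from $d=g+r$. ∎

**Proof of Corollary 5.6.** Use coordinates in which $P_a=I$. The matrix $B_k$ is block diagonal and $\|J_k\|_P\le\gamma$. By induction, the covariance of $g(k)$, and so that of each $g_i(k)$, is at most $\sigma^2b^2(1-\gamma^2)^{-1}I$.

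A standard Gaussian vector in $\mathbb R^p$ has norm above $\sqrt p+x$ with probability at most $e^{-x^2/2}$. We may therefore take $\eta_{\rm g}=\eta_{\rm pos}=\eta/2$ and

$$
\hat g=\frac{\sigma b}{\sqrt{1-\gamma^2}}\Bigl(\sqrt p+\sqrt{2\ln(2MK/\eta)}\Bigr),\qquad r_{\rm g}=\kappa_P\hat g .
$$

Since $\ln(MK/\eta)\ge\ln2$, both $\hat g$ and $\bar\nu$ are at most a constant times $\delta$. Lemma 4.2 gives $\Gamma_T\le\Gamma_1\le(1-\gamma)^{-3/2}$.

For small $c_0$, the denominator in (7) is at least $1/2$ and $r^\star$ is at most a constant times $\delta$. Decreasing $c_0$ further ensures $\hat g+r^\star\le\rho$, and Theorem 5.5 applies. ∎

**Proof of Theorem 5.7.** (a) Choose $i$ with $M_i=M_{\rm eff}$, and let $t=\lceil\gamma/(1-\gamma)\rceil$. The piecewise linear extension of $V_i$ is nondecreasing and concave. The number $M_i$ is its mean under a geometric law with mean $\gamma/(1-\gamma)$, so Jensen's inequality gives $V_i(t)\ge M_{\rm eff}$. Also $\gamma^t>\gamma\cdot\gamma^{\gamma/(1-\gamma)}\ge\gamma/e$.

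Let the exact trajectory be zero, in a sufficiently large box. First use the matrix $\gamma I$, with error $\alpha\mathbf 1$ at every cycle and a further $\beta\mathbf 1$ at every $T$th cycle. Just after the refreshes, the deviation converges to

$$
\Bigl(\frac\alpha{1-\gamma}+\frac\beta{1-\gamma^T}\Bigr)\mathbf 1 .
$$

After a late refresh, stop the errors and apply the $t$ extremal matrices of Lemma 4.1. They multiply the deviation of agent $i$ by $\gamma^t\sqrt{V_i(t)}>(\gamma/e)\sqrt{M_{\rm eff}}$. The inequality is strict, so a finite first phase suffices.

(b) Let $u$ be a leading left singular vector of $CB$. Given the past, the $M$ variables $u^\top Cd_i(k+1)$ are independent Gaussians with standard deviation $\sigma\|CB\|$.

Write the radius as $x\sigma\|CB\|$. A centred interval has its largest Gaussian mass when the mean is zero. So all agents are inside the radius at cycle $k+1$ with conditional probability at most $(1-2\bar\Phi(x))^M$. Iterating over the cycles gives

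$$
e^{-2\eta}\le1-\eta\le(1-2\bar\Phi(x))^{MK}\le e^{-2MK\bar\Phi(x)} .
$$

Hence $\bar\Phi(x)\le\eta/(MK)$.

(c) Identify $\mathbb R^2$ with $\mathbb C$, and take $F=s_1+\mathrm is_2$ and $H=\mathrm is_2$. Then $|F|^2=|F-2H|^2=s_1^2+s_2^2$ and $\bar FH=s_2^2+\mathrm is_1s_2$, which gives the stated $\gamma_0$ and $\omega$.

On the $n$-cube with edge weights $1/n$, we have $J^0=s_1I+\mathrm is_2W_1$, where $W_1$ is the simple random walk. Since $W_1$ is symmetric with spectrum in $[-1,1]$, $\|J^0\|_P\le\gamma_0$.

Let $v_j=(-\mathrm i)^{\operatorname{dist}(0,j)}$. For fixed $l$, the first $l$ steps of the walk flip distinct coordinates with probability tending to one as $n\to\infty$. Thus $(W_1^lv)_0\to(-\mathrm i)^l$, and the binomial theorem gives

$$
\bigl((J^0)^tv\bigr)_0\to(s_1+s_2)^t .
$$

Choosing $t$ and then $n$ large, the single error $a(0)=\alpha v$ produces an arbitrarily large multiple of $\alpha$. ∎

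**Proof of Proposition 6.1.** Since $\|v\|_P\le\sqrt M\|v\|_\infty$, the event $E_0$ implies the error bounds used in the proof of [3, Theorem 5.5]. On its intersection with that proof's two Gaussian events, the encrypted loop remains in $\mathcal Z$. On the same event, that proof gives

$$
r(k+1)=J_k(z(k))r(k)+a(k)+n'(k),\qquad \|n'(k)\|_P\le n_P,
$$

where $n'$ collects the second-order terms.

Unroll this recursion. The terms $n'$ contribute at most $n_P/(1-\gamma)$ in the fleet norm, and hence at each agent. By Lemma A.1, the terms $a$ contribute at most $\Gamma_1\alpha+\Gamma_T\beta$ at each agent. Multiplying by $\kappa_P$ and adding $r_{\rm g}$ gives the claimed radius. ∎
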